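# How many principal components is a covariate worth? Conditional functional principal components analysis under log-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional functional principal components analysis lets the mean and the eigenfunctions of a random curve depend on $k$ covariates. We determine how much this can reduce the reconstruction error when the curve and the covariates are jointly log-concave. For every summable sequence of positive eigenvalues, the largest possible benefit for a $q$-term expansion equals that of $k+\sqrt{kw}$ additional ordinary components, up to universal factors in this number. Here $w\le q$ is the width of the nearly flat part of the spectrum around the index $q$. For eigenvalues $j^{-a}$, $a>1$, and $k\le q$, the number is of order $k^{2/3}q^{1/3}$.

We also prove two dimension-free inequalities for log-concave pairs. The first shows that the conditional mean and covariance are, on average, within Gaussian Kullback–Leibler divergence $2k$ of a homoscedastic linear model. The second strengthens Prékopa's theorem: the density of the covariates alone controls how fast the conditional covariance operator can vary. In both, the optimal constant is identified in terms of the third-moment constant of log-concave laws, which was recently bounded by Letwin.

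**Keywords:** conditional covariance operator, eigenfunctions, Karhunen–Loève expansion, log-concave measures, Prékopa's theorem, reconstruction error, stochastic localization.

## 1 Introduction

The Karhunen–Loève expansion is the standard way of summarizing a random curve by a few numbers (see *e.g.* Dauxois *et al.*, 1982). Let $Y$ be a random function with mean $\mu$ and covariance operator $\Gamma$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. Keeping $q$ terms leaves the mean squared error

$$R_q=\sum_{j>q}\lambda_j. \tag{1}$$

Cardot (2007) proposed to expand $Y$ conditionally on a covariate $X$, with a mean $\mu(x)$, eigenvalues $\lambda_j(x)$ and eigenfunctions $v_j(x)$ that depend non-parametrically on the value $x$. The error becomes

$$R_q^X=\mathbb E\sum_{j>q}\lambda_j(X). \tag{2}$$

His inequality (8), once averaged over $X$, states that $R_q^X\le R_q$. This improvement is a main motivation for the method, but its size was not assessed. Related work has concentrated on modelling and estimation (Chiou *et al.*, 2003; Jiang & Wang, 2010; Ding *et al.*, 2022).

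Here we ask how large the improvement can be. Some assumption is needed, since a single real covariate can encode the whole curve. Cardot's application suggests one. His curves are the daily egg counts of fruit flies, and his covariate is the total number of eggs, a *linear functional of the curve itself*. If $Y$ is Gaussian, such a covariate leaves the conditional covariance constant in $x$, and it is worth at most one ordinary component. But counts are non-negative, and a Gaussian process conditioned to be non-negative is no longer Gaussian. It is still log-concave, and so is the pair $(X,Y)$. We therefore work with jointly log-concave pairs. For these, the conditional mean can be nonlinear and the conditional eigenfunctions can rotate.

Our main result (Theorem 2) gives the order of the largest possible gain for every positive spectrum, every $q$ and every number $k$ of covariates. With eigenvalues $j^{-a}$, one covariate can be worth of order $q^{1/3}$ components, and no more. Its value is thus unbounded, unlike in the Gaussian case, although the relative reduction of the error is only $O(q^{-2/3})$.

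The proof requires a bound on the fluctuations of the whole conditional covariance operator, measured in relative terms and free of the dimension (Theorem 1). We also obtain a pointwise version of this bound (Theorem 3).

Several earlier results are related to these inequalities. Hall & Li (1993) and Steinberger & Leeb (2018) showed that the conditional moments of a high-dimensional vector are nearly those of a linear model for *most* low-dimensional projections. Our bounds hold for every projection of a log-concave vector. Ball *et al.* (2003) gave a variational formula for the second derivative in Prékopa's theorem. Eldan & Klartag (2014) and Eldan (2013) compared the covariance matrices of two convex bodies that nearly attain equality in the Brunn–Minkowski inequality, with bounds depending on the dimension.

The closest result, on which we rely, is Letwin's (2026) variance inequality for quadratic forms; see also Chen & Klartag (2026). It bounds each coefficient of the conditional second moment in an orthonormal basis of functions of $X$, but it does not bound the sum of their squares. Our new ingredient (Lemma 1) is that the third moments in a given direction become small when the law is strongly log-concave in that direction and has nearly the largest variance that this allows. Inserted in Eldan's (2013) stochastic localization, this makes the accumulated fluctuations telescope.

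Section 2 sets out the framework and Section 3 states the results. Section 4 treats some examples, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Conditional functional principal components analysis for log-concave pairs

Let $X$ take values in $\mathbb R^k$ and let $Y$ take values in a separable Hilbert space $H$, for instance $L^2([0,1])$. We make the following assumptions.

**(H.1)** $\mathbb E\|Y\|^2<\infty$ and, for all $n$ and all $f_1,\dots,f_n\in H$, the vector $(X,\langle Y,f_1\rangle,\dots,\langle Y,f_n\rangle)$ has a log-concave law, possibly degenerate.

**(H.2)** The covariance matrix of $X$ is nonsingular.

Condition (H.1) covers Gaussian processes, expansions with independent log-concave scores, and such processes conditioned on a convex event of positive probability. In each case $X$ may consist of continuous linear functionals of $Y$, possibly perturbed by independent log-concave errors.

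### 2.1 The conditional expansion and the linear model

Write $\mu(x)$ and $\Gamma^x$ for the mean and covariance operator of $Y$ given $X=x$. The eigenelements of $\Gamma^x$ are $\lambda_j(x)$ and $v_j(x)$, in non-increasing order, and $P_q(x)$ is the projector onto $v_1(x),\dots,v_q(x)$. Then

$$R_q^X=\mathbb E\big\|(I-P_q(X))(Y-\mu(X))\big\|^2$$

is the smallest mean squared distance from $Y$ to a $q$-dimensional affine subspace depending on $X$. We extend $R_q$ to real indices by linear interpolation.

Let $\mu_{\rm lin}(X)$ be the best affine predictor of $Y$, and let $\Lambda$ be the covariance operator of the residual $\varepsilon=Y-\mu_{\rm lin}(X)$. Its positive eigenvalues are $\ell_1\ge\ell_2\ge\cdots$, with eigenfunctions $e_j$ that span a closed subspace $H_0$. We denote by $\Pi_q$ the projector onto $e_1,\dots,e_q$. Since $\Gamma-\Lambda$ is non-negative with rank at most $k$,

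$$\lambda_{j+k}\le\ell_j\le\lambda_j. \tag{3}$$

The standardized residual scores are $\xi_j=\langle\varepsilon,e_j\rangle/\sqrt{\ell_j}$. We set

$$a_j(x)=\mathbb E(\xi_j\mid X=x),\qquad A_n(x)=\operatorname{Cov}(\xi_1,\dots,\xi_n\mid X=x).$$

In a linear model with errors independent of $X$, we would have $a_j=0$ and $A_n=I$. Departures from this are measured by

$$\mathcal K(x)=\mathrm{KL}\big(\mathcal N(\mu(x),\Gamma^x)\,\big\|\,\mathcal N(\mu_{\rm lin}(x),\Lambda)\big).$$

The Gaussian laws only serve to compare the first two moments. Let $\phi(t)=t-1-\log t\ge0$. Relative entropy is the increasing limit of the relative entropies of the finite-dimensional marginals, so for almost every $x$,

$$2\mathcal K(x)=\sum_j a_j(x)^2+\Delta(x),\qquad \Delta(x)=\sup_n\operatorname{tr}\phi(A_n(x)). \tag{4}$$

### 2.2 The third-moment constant

A random vector is isotropic if it is centered with identity covariance. Following Eldan (2013), put

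$$\kappa=\sup\big\|\mathbb E[\langle Z,\theta\rangle\,Z\otimes Z]\big\|_{\rm HS},$$

where the supremum is over all dimensions, all isotropic log-concave $Z$ and all unit vectors $\theta$. The exponential law gives $\kappa\ge2$.

Letwin (2026, Theorem 1.2) proved that $\operatorname{Var}\langle MZ,Z\rangle\le8\|M\|_{\rm HS}^2$ for every such $Z$ and every symmetric matrix $M$. He deduced by the Cauchy–Schwarz inequality that

$$\kappa^2\le8. \tag{5}$$

This is the only recent result that our proofs use.

## 3 Some dimension-free properties

Let $D(X)\ge0$ denote the relative entropy of the law of $X$ with respect to the Gaussian law having the same mean and covariance.

**Theorem 1** *Under (H.1) and (H.2),*

$$D(X)+\mathbb E\,\mathcal K(X)\le\frac{\kappa^2}{4}\,k\le2k. \tag{6}$$

*For each $k$, the constant $\kappa^2/4$ is optimal, even if the term $D(X)$ is removed.*

The bound $D(X)\le Ck$ alone is not new. It is the entropic form of the slicing theorem (Bobkov & Madiman, 2011; Klartag & Lehec, 2025, 2026), and its sharp constant is given in OpenAI (2026). The content of (6) is the second term, whose bound depends neither on the dimension of the response nor on its spectrum.

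**Corollary 1** *Under (H.1) and (H.2),*

$$\mathbb E\,\Delta(X)+\sum_j\mathbb E\,a_j(X)^2\le4k. \tag{7}$$

*For almost every $x$, the eigenfunctions of $\Gamma^x$ with positive eigenvalues form an orthonormal basis of $H_0$, and*

$$\sum_j\phi\Big(\frac{\lambda_j(x)}{\ell_j}\Big)\le\Delta(x),\qquad \sum_{i,j}\phi\Big(\frac{\lambda_i(x)}{\ell_j}\Big)\langle v_i(x),e_j\rangle^2\le\Delta(x). \tag{8}$$

In particular, when there are infinitely many eigenvalues, $\lambda_j(x)/\ell_j\to1$ as $j\to\infty$ for almost every $x$.

To compare the errors (1) and (2), we add the following condition.

**(H.3)** $\lambda_j>0$ for all $j\ge1$.

The eigenvalues need not be distinct. For a positive non-increasing sequence $b=(b_j)$, let $w_q(b)$ be the largest integer $w\in\{1,\dots,q\}$ such that

$$b_{q+1-w}\le\big(1+\sqrt{k/w}\big)\,b_{q+w}, \tag{9}$$

and let $w_q(b)=0$ if there is none. We set

$$w=w_q(\lambda),\qquad m=k+\sqrt{kw}.$$

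**Theorem 2** *There are universal constants $0<c<C$ such that the following holds for all $k,q\ge1$.*

*(i) Under (H.1) to (H.3),*

$$R_q^X\ge R_{q+Cm}\qquad\text{and}\qquad \mathbb E\,\|P_q(X)-\Pi_q\|_{\rm HS}^2\le C(k+w).$$

*(ii) For every positive, non-increasing and summable sequence $(\lambda_j)$, there is a pair $(X,Y)$ satisfying (H.1) to (H.3), with these eigenvalues, such that*

$$R_q^X\le R_{q+cm}.$$

*If $w>k$, the pair can be chosen so that also $X$ and $Y$ are uncorrelated and $\mathbb E\|P_q(X)-\Pi_q\|_{\rm HS}^2\ge cw$.*

No constant multiplies the errors, and no constant multiplies $q$. The theorem therefore identifies the order of the number of *additional* components. The term $k$ is already attained by linear regression in a Gaussian model. The term $\sqrt{kw}$ is the benefit of letting the eigenfunctions depend on $x$.

Our last result concerns the regularity of $x\mapsto\Gamma^x$. Under (H.1) and (H.2), $X$ has a density $e^{-V}$ with $V$ convex. Define

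$$d(x,z)=\sup_n\big\|\log\{A_n(z)^{-1/2}A_n(x)A_n(z)^{-1/2}\}\big\|_{\rm HS}.$$

When $H$ has finite dimension and $\Lambda$ is nonsingular, this is the usual affine-invariant distance between $\Gamma^x$ and $\Gamma^z$.

**Theorem 3** *Under (H.1) and (H.2), for all $x$ and $z$ outside a set to which $X$ gives probability zero,*

$$\sum_j\log^2\frac{\lambda_j(x)}{\lambda_j(z)}\le d(x,z)^2\le\kappa^2\,\langle\nabla V(x)-\nabla V(z),\,x-z\rangle, \tag{10}$$

*where the sum runs over the positive eigenvalues. The constant $\kappa^2\le8$ in the second inequality is optimal.*

Prékopa's (1973) theorem says that the right-hand side of (10) is non-negative. Theorem 3 says that it dominates the squared displacement of the conditional covariance.

## 4 Some examples

### 4.1 Usual spectra

The following table gives the order of $m$. The implied constants depend only on $a$.

| Eigenvalues | Order of $m$ |
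|---|---|
| $\lambda_j=e^{-aj}$, $a>0$ | $k$ |
| $\lambda_j=j^{-a}$, $a>1$, with $k\le q$ | $k^{2/3}q^{1/3}$ |
| $\lambda_1=\dots=\lambda_{2q}$ | $k+\sqrt{kq}$ |

In the first row, (9) implies $aw\le\sqrt{k/w}$. In the third row, $w=q$. In the second row, $\log(\lambda_{q+1-w}/\lambda_{q+w})$ is at least $aw/(2q)$, and it is at most $4aw/q$ when $w\le q/2$. Hence $w+k$ is of order $(kq^2)^{1/3}$.

For $\lambda_j=j^{-a}$, the error $R_q$ is of order $q^{1-a}$. Theorem 2 then gives

$$\sup\Big(1-\frac{R_q^X}{R_q}\Big)\asymp\Big(\frac kq\Big)^{2/3},\qquad 1\le k\le q,$$

where the supremum is over all log-concave pairs with this spectrum.

### 4.2 Smoothness in the covariate

If $X$ is standard Gaussian, (10) reads $d(x,z)^2\le8|x-z|^2$. More generally, $d(x,z)\le\sqrt{8L}\,|x-z|$ on any convex set where $\nabla V$ is $L$-Lipschitz. Since

$$\|\Gamma^x-\Gamma^z\|_{\rm HS}\le\lambda_1(z)\big(e^{d(x,z)}-1\big),$$

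the conditional covariance is then locally Lipschitz. Cardot (2007) has to assume a condition of this kind, his (H.5). Here it follows from log-concavity and the law of the covariate, and it holds in relative terms for all eigenvalues at once.

If $X$ is uniform on a convex set, (10) forces $\Gamma^x$ to be constant. The model of Cardot's simulation study is therefore not log-concave.

### 4.3 Other covariates and heavy tails

Coarsening the conditioning variable can only increase the error. The bound $R_q^X\ge R_{q+Cm}$ therefore remains true when $X$ is replaced by any measurable function of $X$. This covers transformed covariates with arbitrary marginal laws, and ordinal covariates obtained by thresholding.

Suppose next that (H.1) to (H.3) hold only conditionally on a latent variable $U$. Since $w\le q$, the error $R_q^X$ is at least the error of the $U$-conditional expansion with $q+C(k+\sqrt{kq})$ terms.

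If moreover $\mathbb E(Y\mid U)$ is constant and $\operatorname{Cov}(Y\mid U)$ is proportional to $\Gamma$, applying Theorem 2 given $U$ and averaging yields $R_q^X\ge R_{q+Cm}$ again. This includes Student processes with finite variance and linear covariates.

## 5 Concluding remarks

For a log-concave pair and $k$ small compared with $q$, a non-parametric conditional expansion can save at most of order $\sqrt{kq}$ of the $q$ components. Such a saving is possible only when the spectrum is nearly flat over a range of order $q$. A substantially larger gain is evidence of structure that log-concavity excludes, such as subpopulations or a strongly curved regression. We make no claim that the fruit fly data are log-concave.

Our results concern population quantities, and they do not address the cost of estimating the conditional eigenfunctions. The constants in Theorem 2 have not been optimized, and the value of $C$ given by the proof is large. The constants in Theorems 1 and 3 are optimal in terms of $\kappa$, but we do not determine $\kappa$, which lies in $[2,2\sqrt2]$.

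## Appendix: Proofs

We use the following classical facts (Prékopa, 1973; Borell, 1974; Brascamp & Lieb, 1976).

- Log-concavity of laws is preserved by affine maps, products and weak limits.
- A nondegenerate log-concave law has a log-concave density with exponential decay.
- Integrating out some of the variables of a log-concave function gives a log-concave function.
- A density on $\mathbb R$ of the form $e^{-\tau u^2/2}$ times a log-concave function has variance at most $1/\tau$.

A tilde denotes centering, and $G$ denotes a standard Gaussian variable or vector.

**Lemma 1** *Let $Z$ be a random vector with density $f$ and covariance $\Sigma$, and let $\zeta=\langle Z,b\rangle$ have variance $\sigma^2>0$. Suppose that $f(z)e^{\tau\langle z,b\rangle^2/2}$ is log-concave for some $\tau\ge0$. Then $\tau\sigma^2\le1$ and*

$$\big\|\Sigma^{-1/2}\,\mathbb E[\tilde\zeta\,\tilde Z\otimes\tilde Z]\,\Sigma^{-1/2}\big\|_{\rm HS}^2\le\kappa^2\sigma^2(1-\tau\sigma^2). \tag{11}$$

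*Equivalently, for every symmetric matrix $M$,*

$$\big(\mathbb E[\tilde\zeta\langle M\tilde Z,\tilde Z\rangle]\big)^2\le\kappa^2\sigma^2(1-\tau\sigma^2)\operatorname{tr}(M\Sigma M\Sigma). \tag{12}$$

**Proof of Lemma 1.**

After an affine change of variables, which replaces $\tau$ by $\tau\sigma^2$, we may assume that $Z$ is isotropic and that $b=\theta$ is a unit vector. Put $M=\mathbb E[\zeta\,Z\otimes Z]$. We must show that $\|M\|_{\rm HS}^2\le\kappa^2(1-\tau)$. For $\tau=0$ this is the definition of $\kappa$, so (12) is available with $\tau=0$.

For $\tau>0$, every exponential tilt of the law of $\zeta$ has variance at most $1/\tau$. Hence $\tau\le1$ and $\mathbb Ee^{u\zeta}\le e^{u^2/(2\tau)}$ for all $u$.

Take independent copies $Z_1,\dots,Z_N$ of $Z$, write $\mathbf Z=(Z_1,\dots,Z_N)$, and define

$$\bar Z=\frac1{\sqrt N}\sum_iZ_i,\qquad S=\langle\bar Z,\theta\rangle,\qquad Q=\frac1{\sqrt N}\sum_i\big(\langle MZ_i,Z_i\rangle-\operatorname{tr}M\big).$$

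Let $\mathbf M$ be the block diagonal matrix with $N$ blocks equal to $M/\sqrt N$.

Fix $s<\tau$. Negative values of $s$ are allowed, also when $\tau=0$, and will be used later. Let $\mathbb P_N$ be the law of $\mathbf Z$ reweighted by a factor proportional to $e^{sS^2/2}$. This is a tilt of Curie–Weiss type (Ellis & Newman, 1978). The law $\mathbb P_N$ is log-concave, because the quadratic form $\tau\sum_i\langle z_i,\theta\rangle^2-sS^2$ is non-negative.

The weights $e^{sS^2/2}$ are bounded in $L^p$, uniformly in $N$, for some $p>1$. This is clear for $s\le0$. For $0<s'<\tau$ it follows from

$$\mathbb Ee^{s'S^2/2}=\mathbb Ee^{\sqrt{s'}GS}\le(1-s'/\tau)^{-1/2}.$$

By Rosenthal's inequality, the moments of $\bar Z$ and of $N^{-1/2}\sum_i(Z_i\otimes Z_i-I)$ are bounded in $N$. The normalizing constant $\mathbb Ee^{sS^2/2}$ is at least $e^{s/2}$ by Jensen's inequality. By Hölder's inequality, these moments are therefore also bounded under $\mathbb P_N$. Exchangeability then gives

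$$\mathbb E_NZ_1=O(N^{-1/2}),\qquad \operatorname{Cov}_N(Z_1)\to I,\qquad \operatorname{Cov}_N(\bar Z)=O(1).$$

Let $\Sigma_N$ be the covariance of $\mathbf Z$ under $\mathbb P_N$. It has off-diagonal blocks $C_N/N$ and diagonal blocks $B_N+C_N/N$, for some symmetric matrices $B_N$ and $C_N$. Since $B_N+C_N=\operatorname{Cov}_N(\bar Z)$, we have $C_N=O(1)$ and $B_N\to I$. Consequently,

$$\operatorname{tr}\{(\mathbf M\Sigma_N)^2\}=\frac{N-1}{N}\operatorname{tr}\{(MB_N)^2\}+\frac1N\operatorname{tr}\{(M(B_N+C_N))^2\}\longrightarrow\|M\|_{\rm HS}^2. \tag{13}$$

Under the product law, $(S,Q)$ converges to a centered Gaussian pair $(S_\infty,Q_\infty)$, with $\operatorname{Var}S_\infty=1$ and $\mathbb E(Q_\infty\mid S_\infty)=\|M\|_{\rm HS}^2S_\infty$. The reweighting changes the variance of $S_\infty$ to $1/(1-s)$ and leaves this regression unchanged. Moreover, centering under $\mathbb P_N$,

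$$\langle\mathbf M\tilde{\mathbf Z},\tilde{\mathbf Z}\rangle=Q-2\langle M\,\mathbb E_NZ_1,\bar Z\rangle+\text{constant},$$

and the middle term tends to zero in $L^2(\mathbb P_N)$. By uniform integrability,

$$\operatorname{Var}_NS\to\frac1{1-s},\qquad \mathbb E_N[\tilde S\langle\mathbf M\tilde{\mathbf Z},\tilde{\mathbf Z}\rangle]\to\frac{\|M\|_{\rm HS}^2}{1-s}. \tag{14}$$

Apply (12) with $\tau=0$ to $\mathbb P_N$, $S$ and $\mathbf M$. In the limit, (13) and (14) give $\|M\|_{\rm HS}^2\le\kappa^2(1-s)$. It remains to let $s\uparrow\tau$. ∎

**Proof of Theorem 1.**

*The inequality.* We may assume that $X$ is isotropic. Fix $n$, and put $\xi=(\xi_1,\dots,\xi_n)$ and $Z=(X,\xi)$. This vector is isotropic and log-concave, with a density $f$.

Observe $O_t=tX+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^k$. Given the observations up to time $t$, the density of $Z$ is proportional to

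$$e^{\langle O_t,x\rangle-t|x|^2/2}f(x,y).$$

Write $\mathbb E_t$ for the corresponding expectation and $\Sigma_t$ for its covariance matrix. Let $C_t$ and $A_t$ be the diagonal blocks of $\Sigma_t$ belonging to $X$ and $\xi$.

The filtering equation (Liptser & Shiryaev, 2001, Chapter 8) is

$$d\,\mathbb E_tg(Z)=\langle\operatorname{Cov}_t(g(Z),X),dW_t\rangle,$$

where $W$ is a standard Brownian motion in $\mathbb R^k$. Applied to the first two moments, it gives

$$d\Sigma_t=\sum_{i=1}^kF_{i,t}\,dW_t^i-\Sigma_tJ\Sigma_t\,dt.$$

Here $F_{i,t}=\mathbb E_t[\tilde X_i\,\tilde Z\otimes\tilde Z]$, with centering under $\mathbb E_t$, and $J$ is the projector onto the first $k$ coordinates. By Itô's formula,

$$d\log\det\Sigma_t=\sum_i\operatorname{tr}(\Sigma_t^{-1}F_{i,t})\,dW_t^i-\Big(\operatorname{tr}C_t+\frac12\rho_t\Big)dt, \tag{15}$$

where $\rho_t=\sum_i\|\Sigma_t^{-1/2}F_{i,t}\Sigma_t^{-1/2}\|_{\rm HS}^2$.

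The sum defining $\rho_t$ does not depend on the orthonormal basis of $\mathbb R^k$. Compute it in an eigenbasis of $C_t$, and apply Lemma 1 with $\tau=t$ to each eigenvector. This gives

$$tC_t\le I,\qquad \rho_t\le\kappa^2\operatorname{tr}(C_t-tC_t^2). \tag{16}$$

The quadratic variation in (15) grows at rate at most $(n+k)\rho_t$. Since $\mathbb E\rho_t\le\kappa^2\,\mathbb E\operatorname{tr}C_t\le\kappa^2k$, the stochastic integral is a true martingale.

Next, $d\,\mathbb E_tX=C_t\,dW_t$, so Itô's isometry gives $\mathbb E\operatorname{tr}C_t=k-\int_0^t\mathbb E\operatorname{tr}C_u^2\,du$. The bound in (16) therefore telescopes:

$$\int_0^t\mathbb E\rho_u\,du\le\kappa^2\int_0^t\frac{d}{du}\big(u\,\mathbb E\operatorname{tr}C_u\big)\,du=\kappa^2\,t\,\mathbb E\operatorname{tr}C_t\le\kappa^2k. \tag{17}$$

Duncan's (1970) formula states that $\int_0^t\mathbb E\operatorname{tr}C_u\,du$ is twice the mutual information between $X$ and the observations up to time $t$, for which $O_t$ is sufficient. Writing $h$ for differential entropy,

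$$\int_0^t\mathbb E\operatorname{tr}C_u\,du=2h(X+G/\sqrt t)-k\log(2\pi e)+k\log t.$$

Also $\Sigma_0=I$, and Fischer's inequality gives $\det\Sigma_t\le\det C_t\det A_t\le t^{-k}\det A_t$. Taking expectations in (15) and using (17), we obtain

$$\big\{k\log(2\pi e)-2h(X+G/\sqrt t)\big\}-\mathbb E\log\det A_t\le\frac{\kappa^2k}{2}. \tag{18}$$

The term in braces equals $2\,\mathrm{KL}\big(\mathcal L(X+G/\sqrt t)\,\|\,\mathcal N(0,I)\big)-k/t$. By lower semicontinuity of relative entropy, its lower limit as $t\to\infty$ is at least $2D(X)$.

Since $\mathbb E\operatorname{tr}A_t=n-\mathbb E|\mathbb E_t\xi|^2$, we have

$$-\mathbb E\log\det A_t=\mathbb E\big\{|\mathbb E_t\xi|^2+\operatorname{tr}\phi(A_t)\big\}.$$

The whole observed path generates the same $\sigma$-field as $(X,B)$, because $O_t/t\to X$. By martingale convergence, the non-negative integrand above tends almost surely to $\sum_{j\le n}a_j(X)^2+\operatorname{tr}\phi(A_n(X))$. Apply Fatou's lemma in (18), then let $n$ increase and use (4). This proves (6).

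*Optimality.* Take any isotropic log-concave $Z$ and any unit vector $\theta$, and use the notation of the proof of Lemma 1, under the product law. Let $Y=\mathbf Z$, $X=S$ and $\boldsymbol\theta=N^{-1/2}(\theta,\dots,\theta)$. Then $\mu_{\rm lin}(x)=x\boldsymbol\theta$ and $\Lambda=I-\boldsymbol\theta\otimes\boldsymbol\theta$.

For a bounded continuous function $\psi$, set

$$F_x(y)=\psi(x)\big\{\langle\mathbf M(y-x\boldsymbol\theta),y-x\boldsymbol\theta\rangle-\operatorname{tr}(\mathbf M\Lambda)\big\}.$$

This function is quadratic in $y$. The variational formula for relative entropy thus gives

$$\mathcal K(x)\ge\mathbb E\{F_x(Y)\mid X=x\}-\log\int e^{F_x}\,d\mathcal N(x\boldsymbol\theta,\Lambda).$$

The eigenvalues $\nu_i$ of $\Lambda\mathbf M\Lambda$ are uniformly $O(N^{-1/2})$ and satisfy $\sum_i\nu_i^2\le\|M\|_{\rm HS}^2$. Hence, uniformly in $x$, the logarithm equals

$$\sum_i\Big\{-\psi(x)\nu_i-\tfrac12\log(1-2\psi(x)\nu_i)\Big\}\le(1+o(1))\,\psi(x)^2\|M\|_{\rm HS}^2.$$

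Expanding the quadratic form shows that $F_X(Y)=\psi(S)Q+O_{L^2}(N^{-1/2})$. The central limit theorem then yields

$$\liminf_N\mathbb E\,\mathcal K(X)\ge\|M\|_{\rm HS}^2\;\mathbb E\{G\psi(G)-\psi(G)^2\}.$$

Letting $\psi$ approach $x\mapsto x/2$ gives $\|M\|_{\rm HS}^2/4$, which can be made arbitrarily close to $\kappa^2/4$. For general $k$, take $k$ independent copies of the pair. The divergence is additive over the copies. ∎

**Proof of Corollary 1.**

Inequality (7) follows from (4) and (6).

For almost every $x$, the operator $\Gamma^x$ has its range in $H_0$ and $\Delta(x)<\infty$. Fix such an $x$, and let $\Gamma_n$ be the compression of $\Gamma^x$ to the span of $e_1,\dots,e_n$. Then

$$\operatorname{tr}\phi(A_n(x))=\sum_{j\le n}\frac{\langle\Gamma_ne_j,e_j\rangle}{\ell_j}-n-\log\det\Gamma_n+\sum_{j\le n}\log\ell_j=\sum_{j\le n}\langle\phi(\Gamma_n/\ell_j)e_j,e_j\rangle. \tag{19}$$

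By von Neumann's trace inequality, the middle expression is at least $\sum_{j\le n}\phi(\lambda_j(\Gamma_n)/\ell_j)$. As $\Gamma_n\to\Gamma^x$ in operator norm, Fatou's lemma gives the first bound in (8).

For each $j$, the spectral measure of $\Gamma_n$ at $e_j$ converges weakly to that of $\Gamma^x$. The function $\phi$, with $\phi(0)=\infty$, is non-negative and lower semicontinuous on $[0,\infty)$. The last expression in (19) therefore gives

$$\sum_j\langle\phi(\Gamma^x/\ell_j)e_j,e_j\rangle\le\Delta(x).$$

Since this sum is finite, every $e_j$ is orthogonal to the kernel of $\Gamma^x$. The eigenfunctions with positive eigenvalues thus form a basis of $H_0$, and the last display is the second bound in (8). ∎

**Proof of Theorem 2 (i).**

By (3) and (H.3), all the $\ell_j$ are positive. We first note that, for every integer $s\ge0$,

$$w_{q+s}(\ell)\le w+s+k. \tag{20}$$

Indeed, suppose that $w'=w_{q+s}(\ell)>s+k$, and put $w''=w'-s-k\le q$. By (3),

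$$\lambda_{q+1-w''}\le\ell_{q+s+1-w'}\le\big(1+\sqrt{k/w'}\big)\ell_{q+s+w'}\le\big(1+\sqrt{k/w''}\big)\lambda_{q+w''},$$

so that $w''\le w$.

Now fix $p\ge1$, and set $L=w_p(\ell)+k+1$ and $\delta=\sqrt{k/L}<1$. For $x$ as in Corollary 1, define

$$c_{ij}=\langle v_i(x),e_j\rangle^2,\qquad t_{ij}=\lambda_i(x)/\ell_j.$$

The array $(c_{ij})$ has all row and column sums equal to one. Hence

$$u(x):=\sum_{i\le p<j}c_{ij}=\sum_{j\le p<i}c_{ij}=\tfrac12\|P_p(x)-\Pi_p\|_{\rm HS}^2.$$

*Step 1: the subspaces.* We claim that

$$u(x)\le L+27\,\Delta(x)/\delta^2. \tag{21}$$

If $L>p$, this is clear because $u\le p$. Otherwise $L>w_p(\ell)$ implies $\ell_{p+1-L}>(1+\delta)\ell_{p+L}$. Let $g=(\ell_{p+1-L}\,\ell_{p+L})^{1/2}$. There are two cases.

- If $\lambda_p(x)\ge g$, the pairs with $i\le p$ and $j\ge p+L$ satisfy $t_{ij}\ge(1+\delta)^{1/2}$.
- If $\lambda_p(x)<g$, the pairs with $i>p$ and $j\le p+1-L$ satisfy $t_{ij}\le(1+\delta)^{-1/2}$.

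In either case, these pairs are obtained from one of the sums defining $u$ by removing $L-1$ columns. Their total weight is therefore at least $u-L$. On these pairs $|\log t_{ij}|\ge\delta/3$, so $\phi(t_{ij})\ge\delta^2/27$. Now (8) proves (21), and (7) gives

$$\mathbb E\,u(X)\le109L. \tag{22}$$

Taking $p=q$ and using (20) with $s=0$ proves the bound on the projectors.

*Step 2: the error with $p$ terms.* We use a spectral representation of the excess error of the kind employed by Reiss & Wahl (2020):

$$\operatorname{tr}\{(I-\Pi_p)\Gamma^x\}-\sum_{i>p}\lambda_i(x)=\sum_{i\le p<j}c_{ij}\{\lambda_i(x)-\ell_{p+1}\}+\sum_{j\le p<i}c_{ij}\{\ell_{p+1}-\lambda_i(x)\}.$$

We have $\ell_j\le\ell_{p+1}$ in the first sum and $\ell_j\ge\ell_{p+1}$ in the second. Each term in braces on the right is therefore at most $\ell_{p+1}|t_{ij}-1|$.

For $t>0$ we have $\phi(t)\ge(t-1)^2/\{2\max(1,t)\}$, and hence $|t-1|\le\sqrt{2\phi(t)}+2\phi(t)$. By the Cauchy–Schwarz inequality and (8), the right-hand side of the representation is at most

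$$\ell_{p+1}\big\{2\sqrt{u(x)\Delta(x)}+2\Delta(x)\big\}.$$

By (7) and (22), this has expectation at most $\ell_{p+1}(42\sqrt{kL}+8k)$. Moreover, (7) gives

$$\mathbb E\operatorname{tr}\{(I-\Pi_p)\Gamma^X\}=\sum_{j>p}\ell_j\{1-\mathbb Ea_j(X)^2\}\ge\sum_{j>p}\ell_j-4k\,\ell_{p+1}.$$

Since $k\le L$, we conclude that

$$R_p^X\ge\sum_{j>p}\ell_j-54\,\ell_{p+1}\sqrt{kL}. \tag{23}$$

*Step 3: absorbing the remainder.* Take $p=q+s$. By (20), $L\le w+s+3k$, so that $\sqrt{kL}\le\sqrt3\,m+\sqrt{ms}$.

Because $\phi(1/2)>1/6$, the first bound in (8) shows that $\lambda_j(x)\ge\ell_j/2$ for all but at most $6\Delta(x)$ indices. Therefore

$$R_q^X-R_p^X=\mathbb E\sum_{q<j\le p}\lambda_j(X)\ge\tfrac12\,\ell_{p+1}(s-24k).$$

Adding this to (23),

$$R_q^X\ge\sum_{j>p}\ell_j+\ell_{p+1}\Big\{\frac s2-12m-54\sqrt3\,m-54\sqrt{ms}\Big\}.$$

The term in braces is non-negative when $s=\lceil C_0m\rceil$, for a large enough universal constant $C_0$. By (3), it follows that $R_q^X\ge R_{q+s+k}\ge R_{q+(C_0+2)m}$. ∎

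**Proof of Theorem 2 (ii).**

Let $(v_j)$ be an orthonormal sequence. We take $Y=\sum_j\sqrt{\lambda_j}\,\eta_jv_j$, where the scores $\eta_j$ are centered and uncorrelated, with unit variance.

If $w\le k$, then $m\le2k$. Take independent Gaussian scores and $X=(\eta_1,\dots,\eta_k)$. Then $R_q^X=R_{q+k}\le R_{q+m/2}$.

Suppose now that $w>k$, and put $r=\lfloor w/k\rfloor\ge w/(2k)$. Split $\{q+1,\dots,q+kr\}$ into blocks $J_1,\dots,J_k$ of size $r$. Let $X_1,\dots,X_k$ have the Gamma law with shape $r+1$ and scale one, and set

$$\eta_j=\frac{X_bU_j}{\sqrt{(r+1)(r+2)}},\qquad j\in J_b,$$

where the $U_j$ are uniform on $[-\sqrt3,\sqrt3]$. The remaining scores are standard Gaussian. The $X_b$, the $U_j$ and the remaining scores are all independent.

The joint density of $X_b$ and $(\eta_j)_{j\in J_b}$ is proportional to $e^{-x}$ on a convex cone, so (H.1) holds. We have $\mu(x)=0$ and $\Lambda=\Gamma$, and we take $e_j=v_j$. The operator $\Gamma^X$ is diagonal in $(v_j)$. Its entries are $\lambda_j\omega_b$ for $j\in J_b$, where $\omega_b=X_b^2/\{(r+1)(r+2)\}$, and $\lambda_j$ for the other indices.

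Call block $b$ *large* if $\omega_b\ge1+2/\sqrt r$. This event has positive probability for every $r$, and its probability tends to $\mathbb P(G\ge1)$ as $r\to\infty$. The probability is therefore at least some universal $p_0>0$. Let $\nu$ be the number of indices that lie in large blocks. Then $\nu\le w$ and $\mathbb E\nu\ge p_0kr$.

By (9) and $\sqrt{k/w}\le1/\sqrt r$, every entry in a large block is at least

$$\lambda_{q+w}\big(1+2/\sqrt r\big)\ge\lambda_{q+1-w}+\lambda_{q+w}/\sqrt r. \tag{24}$$

In the set $\{1,\dots,q\}$, replace $\nu$ of the last $w$ indices by the indices of the large blocks. By (24), this lowers the conditional error by at least $\nu\lambda_{q+w}/\sqrt r$. Before the exchange, the expected error was $R_q$. Since $\lambda_{q+w}\ge\lambda_{q+1}/2$ and $m\le2\sqrt{kw}$,

$$R_q^X\le R_q-\tfrac12\,p_0k\sqrt r\,\lambda_{q+1}\le R_q-cm\,\lambda_{q+1}\le R_{q+cm},\qquad c=\frac{p_0}{4\sqrt2}.$$

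It remains to compare the projectors. If $\lambda_q(X)\le\lambda_{q+1-w}$, then by (24) the range of $P_q(X)$ contains the $\nu$ directions of the large blocks. Otherwise this range is orthogonal to the $w$ directions $v_{q+1-w},\dots,v_q$. In both cases $\|P_q(X)-\Pi_q\|_{\rm HS}^2\ge2\nu$, and $2\,\mathbb E\nu\ge p_0w$. ∎

**Proof of Theorem 3.**

Let $\Omega$ be the interior of $\{V<\infty\}$, and let $f_n$ be a log-concave density of $(X,\xi_1,\dots,\xi_n)$. For $x\in\Omega$, define the conditional moments of the scores through $f_n(x,\cdot)$. Outside one null set, these versions agree for all $n$ with those given by $\Gamma^x$, and $V$ is differentiable.

Fix distinct points $x,z\in\Omega$ outside this set, fix $n$, and put

$$g(u,y)=f_n(z+u(x-z),y),\qquad e^{-v(u)}=\int g(u,y)\,dy.$$

The function $g$ is log-concave with exponential decay. On an open interval containing $[0,1]$, we have $v(u)=V(z+u(x-z))<\infty$. Let $a(u)$ and $A(u)$ be the mean and covariance of the density $e^{v(u)}g(u,\cdot)$.

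*Step 1: $a$ and $A$ are locally Lipschitz.* The function $\chi(t)=\log(1+e^t)$ is positive and log-concave, and $t=\chi(t)-\chi(-t)$. Thus each $y_i$ and each $y_iy_j$ is a linear combination of positive log-concave functions of polynomial growth. By Prékopa's theorem, the integral of any such function against $g(u,\cdot)$ is positive and log-concave in $u$. It is therefore locally Lipschitz on the interval, and the claim follows.

*Step 2: a differential inequality.* At almost every $u$, the functions $a$ and $A$ are differentiable and the convex function $v$ has a second-order Taylor expansion. We show that at such a point

$$\|A^{-1/2}A'A^{-1/2}\|_{\rm HS}^2\le\kappa^2v''. \tag{25}$$

Translate the point to $u=0$, and replace $y$ by $A(0)^{-1/2}\{y-a(0)-ua'(0)\}$. This preserves log-concavity and both sides of (25). We then have $a(u)=o(u)$ and $A(u)=I+uM+o(u)$, and we must bound $\|M\|_{\rm HS}$.

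For large $t$, let $(U,\Xi)$ have density proportional to $e^{v'(0)u-tu^2/2}g(u,y)$, and put $\zeta=\sqrt t\,U$. The density of $\zeta$ is proportional to $\exp\{-\zeta^2/2-r(\zeta/\sqrt t)\}$, where

$$r(u)=v(u)-v(0)-v'(0)u=\tfrac12v''(0)u^2+o(u^2).$$

Since $r\ge0$, the function $(1-e^{-r(u)})/u^2$ is bounded. Dominated convergence gives

$$\mathbb E\zeta=o(1/t),\qquad \operatorname{Var}\zeta=1-v''(0)/t+o(1/t).$$

For any fixed $\epsilon>0$, the event $|U|>\epsilon$ contributes an exponentially small amount to every moment of $(\zeta,\Xi)$. Conditioning on $U$ and using the expansions of $a$ and $A$, we obtain

$$\operatorname{Cov}(\zeta,\Xi)\to I_{n+1},\qquad \mathbb E[\tilde\zeta\langle M\tilde\Xi,\tilde\Xi\rangle]=\frac{\|M\|_{\rm HS}^2}{\sqrt t}+o(t^{-1/2}),$$

where $\operatorname{Cov}(\zeta,\Xi)$ denotes the covariance matrix of the whole vector.

The density of $(\zeta,\Xi)$ remains log-concave after multiplication by $e^{\zeta^2/2}$. Apply (12) with $\tau=1$, extending $M$ by a zero row and column. After multiplying by $t$ and letting $t\to\infty$, this reads $\|M\|_{\rm HS}^4\le\kappa^2v''(0)\|M\|_{\rm HS}^2$, which proves (25).

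*Step 3: integration.* The affine-invariant distance $\|\log(B_0^{-1/2}B_1B_0^{-1/2})\|_{\rm HS}$ between positive definite matrices is the geodesic distance for the line element $\|B^{-1/2}\,dB\,B^{-1/2}\|_{\rm HS}$. It is invariant under congruence and it dominates $\|\log B_1-\log B_0\|_{\rm HS}$ (Bhatia, 2007, Section 6.1). By (25), the squared distance between $A(0)$ and $A(1)$ is at most

$$\kappa^2\Big(\int_0^1\sqrt{v''}\,du\Big)^2\le\kappa^2\{v'(1)-v'(0)\}=\kappa^2\langle\nabla V(x)-\nabla V(z),x-z\rangle.$$

Taking the supremum over $n$ gives the second inequality in (10).

The compressions of $\Gamma^x$ and $\Gamma^z$ to the span of $e_1,\dots,e_n$ are obtained from $A_n(x)$ and $A_n(z)$ by the same congruence. Apply the Hoffman–Wielandt inequality to their logarithms, and let $n$ increase. Fatou's lemma gives the first inequality in (10).

*Optimality.* It suffices to treat $k=1$, since independent Gaussian covariates can be appended. Return to the notation of the proof of Lemma 1, with $Z$ any isotropic log-concave vector such that $M\ne0$. Let $Y=\mathbf Z$ and $X=S+\sigma G$, with $\sigma>0$ and $G$ independent of $\mathbf Z$. This pair is log-concave, and $V$ and $\Gamma^x$ are smooth in $x$.

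The law of $Y$ given $X=0$ is $\mathbb P_N$ with $s=-\sigma^{-2}$. Differentiating in $x$ and using (14),

$$V''(0)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}_NS\to\frac1{1+\sigma^2},$$

$$\operatorname{tr}\big(\mathbf M\,\partial_x\Gamma^x|_{x=0}\big)=\sigma^{-2}\,\mathbb E_N[\tilde S\langle\mathbf M\tilde{\mathbf Z},\tilde{\mathbf Z}\rangle]\to\frac{\|M\|_{\rm HS}^2}{1+\sigma^2}.$$

Suppose that the second inequality in (10) holds for all pairs with a constant $K$ in place of $\kappa^2$. By continuity it holds at all $x$ and $z$ in this example. Letting $z=0$ and $x\to0$, and using the Cauchy–Schwarz inequality, we get

$$\big\{\operatorname{tr}(\mathbf M\,\partial_x\Gamma^x|_{x=0})\big\}^2\le K\,V''(0)\operatorname{tr}\{(\mathbf M\Sigma_N)^2\}.$$

With (13), this yields $K\ge\|M\|_{\rm HS}^2/(1+\sigma^2)$. Letting $\sigma\to0$ and taking the supremum over $Z$ and $\theta$ gives $K\ge\kappa^2$. ∎
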